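# Word Length and Bit Complexity of Quadratically Constrained Least Squares for a Single Channel

Claude

*Autonomous unpublished manuscript*

**Abstract** Chan, Olkin and Cooley fit the $n$ weights of a single channel filter, under an energy constraint, by calls to an $\mathcal O(n^2)$ Toeplitz solver. We determine how far the exponent can be lowered when the data are integer sequences of length $\mathcal O(n)$ bounded by $M$, and bit operations are counted. For large $n$ and $50\ln n\le \ln M\le n^{1/3}$, we construct a problem in which every weight vector that reduces the residual by ten percent has more than $\sqrt{n\ln M}/100$ significant bits in a fixed fraction of its entries. Any method that returns the weights in binary fixed or floating point therefore needs $\Omega(n^{3/2}\sqrt{\ln M})$ bit operations. We also give an algorithm that attains this bound, up to a factor polylogarithmic in $n$ and the inverse tolerance, with no assumption on conditioning. For general Toeplitz matrices the lower bound rises to $\Omega(n^2\ln M)$.

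## 1 Introduction

Our subject is the cost, in bit operations, of least squares with a quadratic inequality constraint,

$$\begin{aligned}&\text{minimize}\quad \|Ax-b\|^2\\ &\text{subject to}\quad \|Bx\|^2\le c.\end{aligned}\tag{1}$$

Following Chan, Olkin and Cooley [COC], we call this Problem 1, and we concentrate on their signal processing case. An input $g$ passes through an adjustable filter with weights $x\in R^n$, and then through a fixed filter $h$. The output should match $b$, and the energy entering the second filter is limited. This is Problem 2,

$$\begin{aligned}&\text{minimize}\quad f(x)\equiv\|HGx-b\|^2\\ &\text{subject to}\quad \|Gx\|^2\le c,\end{aligned}\tag{2}$$

where $Gx=g*x$ and $Hy=h*y$ are full, untruncated convolutions. Unmarked norms are Euclidean. We index vectors from $0$ and identify them with polynomials, so that $Gx$ is the product $g(z)x(z)$.

Put $A=HG$ and define $x(\lambda)$ by

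$$(A^TA+\lambda G^TG)\,x(\lambda)=A^Tb.\tag{3}$$

Let the columns of $Q$ be an orthonormal basis for the range of $G$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $HQ$, and let $\tilde b_i$ be the components of $b$ along its left singular vectors. Then

$$\phi(\lambda)\equiv\|Gx(\lambda)\|^2=\sum_{i=1}^n\frac{\sigma_i^2\tilde b_i^2}{(\sigma_i^2+\lambda)^2}.\tag{4}$$

The constraint is active when $c_u\equiv\phi(0)>c$. In that case the solution is $x(\lambda^*)$, where $\phi(\lambda^*)=c$.

The matrix in (3) is Toeplitz. The method of [COC] hands it to a black box costing $\mathcal O(n^2)$ arithmetic operations, and a superfast solver [AG] reduces this to $\mathcal O(n\log^2n)$. These counts ignore the length of the numbers. That length matters here, because the constraint controls $Gx$ and leaves $x$ free to be very large.

Measured data are quantized, so we take them to be integers. For integers $n\ge2$ and $3\le M\le e^n$, write

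$$\beta=\ln M,\qquad \Lambda=\sqrt{n\beta}.$$

A problem has *size* $(n,M)$ if

- $g$, $h$ and $b$ are nonzero, with integer entries of modulus at most $M$;
- $g$ and $h$ have length at most $4n$;
- $c$ is an integer with $1\le c\le e^{4\Lambda}$.

Let $f^*$ be the minimum in (2). For $0<\epsilon<1$, an *$\epsilon$-solution* is a feasible $x$ with $f(x)\le f^*+\epsilon\|b\|^2$.

The *mantissa length* $\mu(\xi)$ of a real number $\xi$ is the least integer $p\ge 0$ such that $\xi=k2^e$ with integers $k,e$ and $|k|<2^p$. It is infinite if there is no such $p$. The exponent $e$ is not charged for. Thus any binary fixed or floating point listing of $x$ has at least $\sum_j\mu(x_j)$ bits, even if each weight has its own precision.

We prove two matching results.

1. For large $n$ and $50\ln n\le\beta\le n^{1/3}$, there is a problem of size $(n,M)$ whose $\frac12$-solutions all have $\mu(x_j)>\Lambda/100$ for a fixed fraction of the indices $j$ (Theorem 4.1).
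2. For every problem of size $(n,M)$, an $\epsilon$-solution can be computed in $n\Lambda\log^{\mathcal O(1)}(n/\epsilon)$ bit operations (Theorem 3.2).

In that range of $\beta$, with fixed $\epsilon\le\frac12$ and the weights listed in binary, the complexity of Problem 2 is therefore $n^{3/2}\sqrt{\ln M}$ up to powers of $\log n$.

The best earlier upper bound known to us without a conditioning hypothesis comes from solving (3) exactly, at about $n^2\ln M$ bit operations [Pan]. See [PT] for the bit cost of related structured computations. Word length bounds for filters have been studied for minimax design in fixed point [Kod]. We know of no earlier superlinear lower bound for Problem 2.

Several of our tools are borrowed. The singular value estimate is Cybenko's reflection coefficient argument [Cyb] combined with integrality. It can also be read as a bound on polynomial cofactors, for which see [Mig] and [NS]. The ill-conditioned input comes from a box principle like those in [BE] and [BEK], where the scale $e^{-\sqrt n}$ appears, applied to Dolph's window [Dol]. The error analysis follows the idea of logarithmic stability in [DDH]. The observation that a small finite difference of integers must vanish is classical in the theory of integer-valued entire functions [Pol].

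Section 2 analyzes a superfast black box and a root-finder in finite precision. Section 3 gives a sharp estimate of the smallest singular value and deduces the upper bound. The lower bound is proved in section 4. Section 5 contains examples concerning general Toeplitz matrices and the multiplier estimate of [COC], and section 6 concludes.

## 2 Solution Techniques

In this section we bound the cost of Problem 2 in terms of the conditioning of (3). Our black box is the doubling form of the Schur algorithm [AG].

For $v\in R^m$, let $L(v)$ be the lower triangular Toeplitz matrix with first column $v$. For a pair $u,v\in R^m$ put

$$R(u,v)=L(v)L(v)^T-L(u)L(u)^T.$$

If $R(u,v)$ is positive definite and $v_0>0$, then $\gamma=u_0/v_0$ lies in $(-1,1)$. A Schur step is defined by

$$z\begin{pmatrix}u'\\ v'\end{pmatrix}=\frac1{\sqrt{1-\gamma^2}}\begin{pmatrix}1&-\gamma\\-\gamma z&z\end{pmatrix}\begin{pmatrix}u\\ v\end{pmatrix},\tag{5}$$

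with $u'$ and $v'$ truncated to length $m-1$. Note that $v_0'=v_0\sqrt{1-\gamma^2}$. We use two standard facts [KS]. The matrix $R(u',v')$ is the Schur complement of the leading entry of $R(u,v)$. The vector $v'$ is a truncation of the first column of the Cholesky factor of $R(u,v)$.

Call a pair *$\Gamma$-regular* if $v_0>0$, $\|v\|^2\le\Gamma$, and the eigenvalues of $R(u,v)$ lie in $[1/\Gamma,\Gamma]$. The first and last diagonal entries of $R(u,v)$ then give $v_0^2\ge1/\Gamma$ and $\|u\|\le\|v\|$. Truncation preserves $\Gamma$-regularity, and by the two facts above so does a Schur step.

Let $\Theta$ be the product of the matrices in (5) over all $m$ steps, with later steps on the left. We need to know how sensitive $\Theta$ is to the pair. By induction,

$$\Theta=\begin{pmatrix}p(z)&-\tilde p(z)\\-z^m\tilde p(1/z)&z^mp(1/z)\end{pmatrix},\qquad p,\tilde p\in R^m,\qquad p_0=\prod_j(1-\gamma_j^2)^{-1/2}.$$

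Omitting the truncations does not change the $\gamma_j$. Hence $\Theta\binom uv$ is divisible by $z^m$, and the coefficient of $z^m$ in its second component is $v_0/p_0$. Comparing coefficients gives

$$L(u)p=L(v)\tilde p,\qquad L(v)^Tp-L(u)^T\tilde p=(v_0/p_0)e_0.$$

Put $w=L(v)^{-1}p$ and $\hat R=L(v)^TL(v)-L(u)^TL(u)$. The matrix $\hat R$ is $R(u,v)$ with its rows and columns reversed. Since $L(u)$ and $L(v)$ commute, we get $\tilde p=L(u)w$ and $\hat Rw=e_0/w_0$, with $w_0=p_0/v_0>0$. Therefore

$$p=L(v)w,\qquad \tilde p=L(u)w,\qquad w=\frac{\hat R^{-1}e_0}{(e_0^T\hat R^{-1}e_0)^{1/2}}.\tag{6}$$

By (6), on $\Gamma$-regular pairs of length $m\le\Gamma$, both the coefficients of $\Theta$ and their Lipschitz constants are bounded by $\Gamma^{\mathcal O(1)}$.

The doubling algorithm computes $\Theta$ as follows:

1. If $m=1$, return the matrix in (5).
2. Otherwise compute $\Theta_1$ recursively from the first $k=\lceil m/2\rceil$ entries of the pair.
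3. Form a new pair from the coefficients of $z^k,\dots,z^{m-1}$ in $\Theta_1\binom uv$.
4. Compute $\Theta_2$ recursively from the new pair, and return $\Theta_2\Theta_1$.

**Theorem 2.1** *Let $\Gamma\ge n\ge2$ be given. Let $T$ be a symmetric Toeplitz matrix of order $n$ with eigenvalues in $[1/\Gamma,\Gamma]$, and let $\|y\|\le\Gamma$. Suppose the entries of $T$ and $y$ are ratios of $\mathcal O(\log\Gamma)$-bit integers. Then $T^{-1}y$ can be computed with error at most $1/\Gamma$ in $n\log\Gamma\cdot\log^{\mathcal O(1)}(2n\log\Gamma)$ bit operations.*

*Proof.* Let $D=\lceil\log_2n\rceil$ and $\bar\Gamma=4n\Gamma$. Run the algorithm in fixed point with rounding unit $\delta$. We claim that there is an absolute constant $C$ with the following property, provided $\delta\le\bar\Gamma^{-C(D+1)}$. For $0\le j\le D$, on a stored $2^{-j}\bar\Gamma$-regular pair of length at most $2^j$, each coefficient of $\Theta$ is computed with error at most $\delta_j=\bar\Gamma^{Cj}\delta$.

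For $j=0$ we evaluate (5) to this accuracy. For $j>0$, step 2 has error at most $\delta_{j-1}$. The pair formed in step 3 is then within $\bar\Gamma^{\mathcal O(1)}\delta_{j-1}$ of the exact one, which is $2^{-j}\bar\Gamma$-regular. If $C$ is large, the computed pair is therefore $2^{-(j-1)}\bar\Gamma$-regular.

Step 4 returns the matrix belonging to the computed pair with error at most $\delta_{j-1}$. By (6), that matrix is within $\bar\Gamma^{\mathcal O(1)}\delta_{j-1}$ of the exact $\Theta_2$. The final product costs one more factor $\bar\Gamma^{\mathcal O(1)}$. None of these exponents depends on $j$ or $C$, which proves the claim.

Now let $t$ be the first column of $T$. Take $v=t/\sqrt{t_0}$ and $u=v-\sqrt{t_0}\,e_0$. Then $R(u,v)=\hat R=T$ and $\|v\|^2=e_0^TT^2e_0/e_0^TTe_0\le\Gamma$. The rounded pair is $2\Gamma$-regular, so the claim applies with $j=D$.

From $\Theta$ we obtain $w=(p-\tilde p)/\sqrt{t_0}$. We then apply the Gohberg–Semencul formula [KS],

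$$T^{-1}=L(w)L(w)^T-L(\bar w)L(\bar w)^T,\qquad \bar w=(0,w_{n-1},\dots,w_1)^T.$$

The error in $T^{-1}y$ is $\bar\Gamma^{\mathcal O(D)}\delta$, so words of $\mathcal O(\log n\log\Gamma)$ bits suffice.

Each level of the recursion consists of polynomial products of total length $\mathcal O(n)$. Each product is done as one fast integer multiplication [SS], by packing the coefficients into an integer. The $\mathcal O(n)$ scalar divisions and square roots fit within the same bound. $\square$

For the root-finder we use bisection on a grid. Put

$$\ell=\lceil4/\epsilon\rceil,\qquad \lambda_k=\frac{k\|b\|^2}{\ell c},\qquad k=1,\dots,\ell.$$

Let $x^{(k)}$ be the computed value of $x(\lambda_k)$. Say that $k$ *passes* if $\|Gx^{(k)}\|^2\le c$, and declare that $0$ fails.

**Theorem 2.2** *Suppose that for each $k$*

$$\big|\,\|Gx^{(k)}\|^2-\phi(\lambda_k)\big|\le c/\ell\qquad\text{and}\qquad |f(x^{(k)})-f(x(\lambda_k))|\le\|b\|^2/\ell.$$

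*Then $\mathcal O(\log\ell)$ calls find an index $k$ that passes while $k-1$ fails, and $x^{(k)}$ is an $\epsilon$-solution.*

*Proof.* By (4), $\phi(\lambda)\le\|b\|^2/(4\lambda)$. Hence $\ell$ passes, and bisection finds such a $k$. Also by (4), $\lambda^2\phi(\lambda)$ is nondecreasing. For $k\ge2$ this gives

$$\phi(\lambda_k)\ge(1-1/k)^2\phi(\lambda_{k-1})\ge(1-2/k-1/\ell)\,c,$$

and the final bound is trivial for $k=1$. Since $x(\lambda)$ minimizes $f(x)+\lambda\|Gx\|^2$,

$$f(x(\lambda_k))-f^*\le\lambda_k\big(c-\phi(\lambda_k)\big)\le3\|b\|^2/\ell.$$

Thus $f(x^{(k)})\le f^*+4\|b\|^2/\ell$. $\square$

## 3 A Singular Value Estimate

A square Toeplitz matrix with small integer entries can have a condition number exponential in $n$, and then Theorem 2.1 gives only a quadratic bound. A full convolution matrix is much better behaved.

**Theorem 3.1** *Let $g$ be a nonzero integer sequence of any finite length, and let $G$ be its convolution matrix with $n$ columns. Then*

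$$\sigma_{\min}(G)\ge n^{-1/2}\exp\left(-\sqrt{2n\ln\|g\|}\right).$$

*Proof.* Let $\Phi_0,\dots,\Phi_{n-1}$ be the monic orthogonal polynomials for the inner product with Toeplitz Gram matrix $G^TG$. Put $E_k=\|g\Phi_k\|^2$. The Szegő–Levinson recurrence [Cyb] states that, for certain $\gamma_k\in(-1,1)$,

$$\Phi_{k+1}(z)=z\Phi_k(z)-\gamma_kz^k\Phi_k(1/z),\qquad E_{k+1}=(1-\gamma_k^2)E_k.$$

The leading coefficient of $g\Phi_k$ is a nonzero integer, so $E_k\ge1$. Hence $\sum\gamma_k^2\le\ln(E_0/E_{n-1})\le2\ln\|g\|$. By the Cauchy–Schwarz inequality,

$$\|\Phi_k\|\le\prod_{j<k}(1+|\gamma_j|)\le\exp\sqrt{2n\ln\|g\|}.$$

If $x=\sum\xi_k\Phi_k$, then $\|Gx\|^2=\sum\xi_k^2E_k\ge\|\xi\|^2$, while $\|x\|\le\sqrt n\,\|\xi\|\max_k\|\Phi_k\|$. $\square$

The upper bound now follows.

**Theorem 3.2** *For every problem of size $(n,M)$, an $\epsilon$-solution can be computed deterministically in $n\Lambda\log^{\mathcal O(1)}(n/\epsilon)$ bit operations. Its entries are fixed point numbers of $\mathcal O\big(\sqrt{n\ln(nM)}+\log(1/\epsilon)\big)$ bits.*

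*Proof.* The matrix $A$ is the convolution matrix of the nonzero integer sequence $h*g$, whose norm is $(nM)^{\mathcal O(1)}$. Also $\lambda_k\le\|b\|^2$. By Theorem 3.1, the eigenvalues of the matrix in (3) at $\lambda=\lambda_k$ lie between $\exp(-\mathcal O(\sqrt{n\ln(nM)}))$ and $(nM)^{\mathcal O(1)}$.

We have $\phi(\lambda_k)\le\ell c$ and $f(x(\lambda_k))\le\|b\|^2$, while $c\ge1$ and $\|b\|\ge1$. An absolute accuracy of $(\epsilon/(nM))^{\mathcal O(1)}$ in $x^{(k)}$ therefore meets the hypothesis of Theorem 2.2. Theorem 2.1 supplies this accuracy with

$$\log\Gamma=\mathcal O\big(\sqrt{n\ln(nM)}+\log(1/\epsilon)\big).$$

We round $x^{(k)}$ to that accuracy and test it exactly with one convolution. The vector returned is feasible, so its norm is at most $\sqrt c/\sigma_{\min}(G)$. Theorem 3.1 now gives the word length. $\square$

We next show that Theorem 3.1 is sharp. Fix an integer $k\ge1$ and a number $\tau$ with $0<\tau<\sqrt{2k/(k+1)}$. Let $n\to\infty$ with $1\le\beta=o(n)$. Put $a=2\tau\Lambda/n$, so that $a\to0$ and $na\to\infty$.

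Dolph's window is the real polynomial $q$ of degree $n-1$ defined by

$$q(e^{i\theta})=e^{i(n-1)\theta/2}\,T_{n-1}\!\left(\frac{\cos(\theta/2)}{\cos(a/2)}\right),$$

where $T_{n-1}$ is the Chebyshev polynomial. For $a\le|\theta|\le\pi$ we have $|q|\le1$. For $|\theta|\le a$ we have $|q|=\cosh((n-1)\psi)$, where

$$\sinh^2\psi=\frac{\sin\frac{a+\theta}2\,\sin\frac{a-\theta}2}{\cos^2(a/2)}.$$

Hence, uniformly for $|\theta|\le a$,

$$\ln|q(e^{i\theta})|=\tfrac n2\sqrt{a^2-\theta^2}+o(na).\tag{7}$$

In particular,

$$\ln|q(1)|=(\tau+o(1))\Lambda,\qquad \frac1{2\pi}\int_{-a}^a\ln|q(e^{i\theta})|\,d\theta=\left(\frac{\tau^2}2+o(1)\right)\beta.\tag{8}$$

**Theorem 3.3** *With these parameters and $n$ large, there is a nonzero $g\in Z^{kn}$ with $|g_j|\le M$ and $\|gq\|\le3knM$. Its convolution matrix satisfies*

$$\sigma_{\min}(G)\le\exp\big(-(\tau-o(1))\Lambda\big).$$

*Proof.* Let $N=(k+1)n$ and $z_j=e^{2\pi ij/N}$. Consider the $(M+1)^{kn}$ polynomials $p$ of degree less than $kn$ with coefficients in $\{0,\dots,M\}$. For each $j$ with $|2\pi j/N|\le a$, record $\operatorname{Re}p(z_j)$ if $j\ge0$ and $\operatorname{Im}p(z_j)$ if $j<0$. This number lies in $[-knM,knM]$, an interval which we cut into $\lceil|q(z_j)|\rceil$ equal parts.

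The number of indices $j$ tends to infinity. By (7) and a Riemann sum, the logarithm of the number of boxes is

$$\left(\tau^2/2+o(1)\right)N\beta<kn\beta.$$

Two of the polynomials therefore fall in the same box. Let $g$ be their difference.

By conjugate symmetry, $|g(z_j)q(z_j)|\le2\sqrt2\,knM$ at the recorded points. At the remaining $N$th roots of unity, $|g|\le knM$ and $|q|\le1$. Since $\deg(gq)<N$, Parseval's identity gives $\|gq\|\le3knM$.

Finally $\|q\|\ge|q(1)|/\sqrt n$ and $\beta+\ln n=o(\Lambda)$, so (8) gives the bound on $\sigma_{\min}(G)$. $\square$

If also $\beta/\ln n\to\infty$, then $\ln\|g\|\le(1+o(1))\beta$. Since $\tau$ can approach $\sqrt2$ as $k$ grows, the constant 2 in Theorem 3.1 cannot be lowered.

## 4 Lower Bounds For The Word Length

A small singular value forces large weights, but a large number can have a short mantissa. Moreover, an approximate solution may move very far along the ill-conditioned directions, and one might hope to use this freedom to shorten the mantissas. In this section we rule that out. Throughout,

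$$50\ln n\le\beta\le n^{1/3},\tag{9}$$

and all $o(\cdot)$ terms are uniform in this range.

Take $g$ from Theorem 3.3 with $k=4$ and $\tau=1.26$, which is allowed since $1.26^2<8/5$. Let $\sigma=\sigma_{\min}(G)$, with unit singular vectors satisfying $Gv=\sigma u$ and $G^Tu=\sigma v$. Our problem is

$$h=1,\qquad b=\text{a nearest integer vector to }Mu,\qquad c=\lfloor M^2/4\rfloor.\tag{10}$$

It has size $(n,M)$. Since $\|b-Mu\|\le\sqrt{5n}=o(M)$, we have $c_u/c\to4$, so the constraint is active. The feasible point $\sqrt c\,v/\sigma$ shows that $f^*\le(\frac14+o(1))\|b\|^2$. For large $n$, every $\frac12$-solution therefore satisfies

$$\|Gx-b\|\le0.9\,\|b\|.\tag{11}$$

**Theorem 4.1** *There are absolute constants $\eta>0$ and $n_0$ with the following property. Let $n\ge n_0$, assume (9), and consider problem (10). Then every $x\in R^n$ satisfying (11) has $\mu(x_j)>\Lambda/100$ for at least $\eta n$ indices $j$. In particular, any algorithm that lists a $\frac12$-solution in binary fixed or floating point uses $\Omega(n^{3/2}\sqrt{\ln M})$ bit operations.*

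The theorem is the combination of the next two lemmas. The first shows that $x$ must be a narrow band signal. We know little about $g$ away from $\theta=0$. However, Jensen's formula limits how small an integer polynomial can be on average, and $g$ has spent most of that allowance on the arc $|\theta|\le a$.

**Lemma 4.2** *For large $n$, every $x$ satisfying (11) is nonzero and obeys*

$$|x(e^{i\theta})|\le e^{-\Lambda/6}\max_j|x_j|\qquad\text{for }\ 13\Lambda/n\le|\theta|\le\pi.\tag{12}$$

*Proof.* From (11) we get $\|Gx\|\le2M$ and

$$\sigma v^Tx=u^TGx\ge u^Tb-0.9\|b\|\ge M/20.$$

By Theorem 3.3,

$$\max_j|x_j|\ge\frac{M}{20\sigma\sqrt n}\ge e^{1.25\Lambda}.\tag{13}$$

On the unit circle, $|g|\le4nM$, $|gq|\le12nM\sqrt{5n}$ and $|gx|\le2M\sqrt{5n}$. For large $n$, all three are at most $n^2M$. Thus the function

$$U(\theta)=\ln\big(n^2M/|g(e^{i\theta})|\big)$$

satisfies $U\ge0$, $U\ge\ln|q|$ and $U\ge\ln|x|$.

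The lowest nonzero coefficient of $g$ has modulus at least 1. By Jensen's formula, the mean of $\ln|g|$ over the circle is nonnegative. Using (9), and then (8) with $\tau^2/2>0.79$, we obtain

$$\frac1{2\pi}\int_{-\pi}^{\pi}U\,d\theta\le1.04\beta,\qquad \frac1{2\pi}\int_{a\le|\theta|\le\pi}U\,d\theta\le0.25\beta.\tag{14}$$

We now convert these means into a pointwise bound. Replace each factor $z-\zeta$ of $x$ having $|\zeta|<1$ by $1-\bar\zeta z$. The resulting polynomial $x^\circ$ has the same modulus on the circle and no zeros inside it.

Let $0<t<1$ and $\rho=(1-t)/(1+t)$. For $|w|\le1$,

$$(1+t)|1-\rho w|=|(1-w)+t(1+w)|\ge|1-w|,$$

because $\operatorname{Re}[(1+w)(1-\bar w)]\ge0$. Apply this to each factor of $x^\circ$, and then use Poisson's formula at the point $\rho e^{i\theta_0}$. This gives

$$\ln|x(e^{i\theta_0})|\le nt+\ln|x^\circ(\rho e^{i\theta_0})|\le nt+\frac1{2\pi}\int_{-\pi}^\pi P(\theta-\theta_0)U(\theta)\,d\theta.$$

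Here, for $|\varphi|\le\pi$,

$$P(\varphi)=\frac t{t^2\cos^2(\varphi/2)+\sin^2(\varphi/2)}\le\min\left(\frac1t,\frac{\pi^2t}{\varphi^2}\right).$$

Put $\nu=\Lambda/n$ and $t=\nu/2$, and note that $\beta/\nu=\Lambda$ and $a=2.52\nu$. If $13\nu\le|\theta_0|\le\pi$, then the arc $|\theta|\le a$ is at angular distance at least $10\nu$ from $\theta_0$. By (14),

$$\ln|x(e^{i\theta_0})|\le\frac\Lambda2+\frac{0.25\beta}t+\frac{1.04\beta\pi^2t}{100\nu^2}\le1.06\Lambda.$$

Together with (13), this proves (12). $\square$

The second lemma makes no reference to the least squares problem. We show that if nearly all mantissas in a short window are short, then $x$ is extremely close there to a polynomial of low degree. We also find a long interval in which few windows can have this property.

**Lemma 4.3** *There is an absolute constant $\eta>0$ such that the following holds for large $n$ and $n^{1/2}\le\Lambda\le n^{2/3}$. If $0\ne x\in R^n$ satisfies (12), then $\mu(x_j)>\Lambda/100$ for at least $\eta n$ indices $j$.*

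*Proof.* Scale $x$ by a power of two so that $1\le\max|x_j|<2$, and put $x_j=0$ for all other integers $j$. Define

$$\alpha=\frac{13\Lambda}n,\qquad s=\left\lfloor\frac\Lambda{120\ln n}\right\rfloor,\qquad r=12s,\qquad W=60s.$$

Then $\alpha\le13n^{-1/3}$, $W\le n$ and $e^{-\Lambda/6}\le n^{-20s}$. Since $s\to\infty$, any factor $n^{\mathcal O(1)}2^{\mathcal O(s)}$ is $n^{o(s)}$.

Introduce the real function

$$F(t)=\frac1{2\pi}\int_{-\alpha}^\alpha x(e^{i\theta})e^{-it\theta}\,d\theta.$$

By (12) and the bound $|x(e^{i\theta})|\le2n$,

$$|x_j-F(j)|\le2n^{-20s},\qquad |F^{(k)}(t)|\le2n\alpha^k.\tag{15}$$

Let $\Delta$ be the forward difference. For all $j$ and all $0\le k\le W$, it follows that

$$|\Delta^kx_j|\le2n\alpha^k+2^{k+1}n^{-20s}\le n^{-k/3+o(s)}.\tag{16}$$

1. *We find a long interval on which neither $x$ nor $\Delta^rx$ is uniformly small.*

Fix $\eta_0>0$ so small that $(28000e\,\eta_0)^{1/2000}\le e^{-1/6}$. Let $d=\lfloor\eta_0n/r\rfloor$, and let $\Delta_d$ be the forward difference with step $d$.

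In the power series of $(1-z^d)^{-r}$, the coefficients of degree less than $n$ are nonnegative, and their sum is at most $2^{r+n/d}=n^{o(s)}$. Since $\max|x_j|\ge1$, some coefficient of $(1-z^d)^rx(z)$ has modulus at least $n^{-o(s)}$. That is,

$$|\Delta_d^rx_{j_0}|\ge n^{-o(s)}\quad\text{for some integer }j_0.$$

Let $J=\{j_0,\dots,j_0+rd\}$, so that $\eta_0n/2\le|J|\le\eta_0n+1$. The number $\Delta_d^rx_{j_0}$ is a signed sum of $2^r$ values of $x$ on $J$. It is also a sum of $d^r\le n^{12s}$ values of $\Delta^rx$ on $J$. Hence

$$\max_J|x_j|\ge n^{-o(s)},\qquad \max_J|\Delta^rx_j|\ge n^{-12s-o(s)}.\tag{17}$$

2. *Fewer than $|J|/200$ indices in $J$ have $|x_j|\le n^{-s}$, and fewer than $|J|/200$ have $|\Delta^rx_j|\le n^{-13s}$.*

Let $y$ be $x$ or $\Delta^rx$, and correspondingly let $Y$ be $F$ or $\Delta^rF$. Then (15) holds for $y$ and $Y$ with an extra factor $2^r$. Suppose $|y_j|\le\vartheta$ at $|J|/200$ or more points of $J$.

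Put $m=\lceil\Lambda/2000\rceil$. Since $m=o(|J|)$, we can choose $m$ of these points with gaps of at least $|J|/(400m)$. Interpolate $Y$ at them. On $J$, the absolute values of the Lagrange basis polynomials have sum at most

$$\sum_{i=0}^{m-1}\frac{(400m)^{m-1}}{i!\,(m-1-i)!}=\frac{(800m)^{m-1}}{(m-1)!}\le(800e)^m\le e^{8m}\le n^{s/2}.$$

Since $\alpha|J|\le14\eta_0\Lambda$, the interpolation error on $J$ is at most

$$2^{r+1}n\,\frac{(\alpha|J|)^m}{m!}\le2^{r+1}n\,(28000e\,\eta_0)^m\le n^{-20s+o(s)}.$$

Therefore $\max_J|y_j|\le n^{s/2}\vartheta+n^{-19s}$. This contradicts (17) when $y=x$ and $\vartheta=n^{-s}$. It also contradicts (17) when $y=\Delta^rx$ and $\vartheta=n^{-13s}$.

3. Let $\omega$ be the power of two in $(\frac12n^{-2s},n^{-2s}]$. Call an index $j$ *fine* if $x_j$ is not an integer multiple of $\omega$. *If the window $I=\{i,\dots,i+W\}$ contains at most $s$ fine indices, then $|\Delta^rx_i|\le n^{-13s}$.*

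Let $p$ be any polynomial of degree at most $s$ with $|p|\le n^s$ on $I$. Write $p\cdot x$ for the sequence $p(j)x_j$. If $s\le k\le W$ and $\{j,\dots,j+k\}\subset I$, then Leibniz's rule and (16) give

$$|\Delta^k(p\cdot x)_j|=\left|\sum_{l=0}^s\binom kl\,\Delta^lp(j)\;\Delta^{k-l}x_{j+l}\right|\le n^{(4s-k)/3+o(s)}.\tag{18}$$

Let $S$ be the set of fine indices in $I$, and take $p(j)=\prod_{l\in S}(j-l)$. On $I$, every entry of $p\cdot x$ is an integer multiple of $\omega$. By (18) with $k=r$, the $r$th differences within $I$ have modulus at most $n^{-8s/3+o(s)}<\omega$. They must all vanish.

Thus $p\cdot x$ agrees on $I$ with a polynomial of degree less than $r$. That polynomial vanishes on $S$, so it equals $p\chi$ for some polynomial $\chi$. Consequently the sequence $\varepsilon_j=x_j-\chi(j)$ vanishes on $I\setminus S$.

For $l\in S$, put $p_l(j)=p(j)/(j-l)$. On $I$, the sequence $p_l\cdot\varepsilon$ is supported at $l$. The number $p_l(l)$ is a nonzero integer, and $\deg(p_l\chi)<W$. By (18) with $k=W$,

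$$|\varepsilon_l|\le\binom W{l-i}|p_l(l)\varepsilon_l|=|\Delta^W(p_l\cdot\varepsilon)_i|=|\Delta^W(p_l\cdot x)_i|\le n^{-56s/3+o(s)}.$$

Since $\deg\chi<r$, we conclude that $|\Delta^rx_i|=|\Delta^r\varepsilon_i|\le2^r\max_I|\varepsilon_j|\le n^{-13s}$.

4. *We count the long mantissas.*

Since $W=o(|J|)$, parts 2 and 3 give at least $0.9|J|$ windows inside $J$ that each contain at least $s+1$ fine indices. An index lies in at most $W+1\le60(s+1)$ windows. Hence $J$ contains at least $0.015|J|$ fine indices. By part 2, at least $0.01|J|$ of them also have $|x_j|>n^{-s}$.

Consider such an index, and suppose that $\mu(x_j)\le s\log_2n$. Then $x_j=k2^e$ with $|k|<n^s$. This forces $2^e>n^{-2s}\ge\omega$, so $j$ is not fine, a contradiction. Therefore

$$\mu(x_j)>s\log_2n>\Lambda/100.$$

The lemma follows with $\eta=\eta_0/200$, and Theorem 4.1 is proved. $\square$

The difficulty in problem (10) does not come from finding the multiplier. All singular values of $HQ$ equal 1, so the multiplier estimate of [COC] is exact by their Theorem 4.3.

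In fact a single black box call, at any $\lambda\ge0$, already incurs the lower bound. Here $x(\lambda)=x(0)/(1+\lambda)$. Suppose the box returns $\tilde x$ with

$$\|G(\tilde x-x(\lambda))\|\le\tfrac12\|Gx(\lambda)\|.$$

Then $(1+\lambda)\tilde x$ satisfies (11). Since (12) is unaffected by scaling, Lemma 4.3 applies to $\tilde x$ itself.

## 5 Further Examples

Our first example shows that the exponent $3/2$ depends on the structure of Problem 2. Toeplitz structure alone does not give it.

**Theorem 5.1** *Let $M\ge9$ be odd, $n\ge8$ and $d=\lfloor n/4\rfloor$. In Problem 1, let $A=B$ be the bidiagonal Toeplitz matrix of order $n$ with diagonal $1$ and subdiagonal $-M$. Let $b=2e_0$ and $c=1$. Then every feasible $x$ whose squared residual is within $\frac12\|b\|^2$ of the minimum has $\mu(x_j)>(d-1)\log_2M$ for at least $d$ indices.*

*Proof.* Put $y=Ax$. The minimum is 1, so $\|y\|\le1$ and $\|y-2e_0\|^2\le3$. Hence $y_0\ge1/4$. From $x_j=\sum_{l\le j}M^{j-l}y_l$ we get

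$$x_j\ge M^j/8,\qquad |x_{i+d}-M^dx_i|<M^d.$$

Let $2d\le i<3d$, and suppose that both $x_i$ and $x_{i+d}$ have mantissa length at most $(d-1)\log_2M$. Both are then multiples of a power of two exceeding $M^{2d}/(8M^{d-1})>M^d$. It follows that $x_{i+d}=M^dx_i$. The odd part of $x_{i+d}$ is then at least $M^d$, a contradiction. The $d$ pairs $\{i,i+d\}$ are disjoint, which completes the proof. $\square$

Our second example concerns the multiplier estimate

$$\hat\lambda=\sigma_n^2\left(\sqrt{c_u/c}-1\right).$$

For an active constraint, Theorem 4.1 of [COC] states that $1\le\lambda^*/\hat\lambda\le\sigma_1^2/\sigma_n^2$. Section 3 tells us how wide this bracket can be for a quantized filter.

**Theorem 5.2** *In Problem 2, let the constraint be active, let $h$ be a nonzero integer sequence of any finite length, and let $H$ have $N$ columns. Then*

$$\lambda^*/\hat\lambda\le N\|h\|_1^2\exp\sqrt{8N\ln\|h\|}.$$

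*The constant 8 cannot be lowered, even when $g=1$ and $c_u/c=4$.*

*Proof.* We have $\sigma_1\le\|h\|_1$ and $\sigma_n\ge\sigma_{\min}(H)$, so the inequality follows from Theorem 3.1.

For sharpness, let $h$ be the sequence constructed in Theorem 3.3, with $\beta/\ln n\to\infty$. Take $g=1$, $b=2h$ and $c=1$. Then $N=n$, $x(0)=2e_0$, $c_u=4$ and

$$\hat\lambda=\sigma_n^2\le\exp\big(-(2\tau-o(1))\Lambda\big).$$

Put $T=H^TH$. The lowest nonzero coefficient of $h$ shows that $\|Hx\|\ge|x_0|$ for all $x$. Hence $e_0^TT^{-1}e_0\le1$. Expanding $e_0$ in eigenvectors of $T$ and using the convexity of $t\mapsto(1+\lambda t)^{-2}$, we find

$$\phi(\lambda)=4\,e_0^T(I+\lambda T^{-1})^{-2}e_0\ge\frac4{(1+\lambda)^2}.$$

Thus $\lambda^*\ge1$. Now $\ln(N\|h\|_1^2)=o(\Lambda)$ and $\ln\|h\|\le(1+o(1))\beta$, while $2\tau$ can be taken arbitrarily close to $\sqrt8$. $\square$

## 6 Conclusions

For quantized single channel data, the black box approach of [COC] can be carried out in $n^{3/2}\sqrt{\ln M}$ bit operations, up to logarithmic factors, with no assumption on conditioning. When $50\ln n\le\ln M\le n^{1/3}$, no method that lists the weights in binary can improve on this by more than logarithmic factors, whether or not it uses a black box. In that range, the worst case word length for a $\frac12$-solution is of order $\sqrt{n\ln M}$ in both fixed and floating point. For general Toeplitz matrices, the exponent 2 cannot be lowered in this model.

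The lower bound in Theorem 4.1 is asymptotic. Its input is obtained by a counting argument, and the constants $\eta$ and $n_0$ are far from practical sizes. We have not proved it for data with a bounded number of bits. It also does not apply to implicit representations of the weights, or to the computation of $\lambda^*$ alone. Whether $\lambda^*$ can be approximated in nearly linear time remains open.
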